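# Single-sink metric hub networks with economies of scale

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithms; Hierarchical network design; Buy-at-bulk; Facility location; Steiner tree

## Abstract

We study a multi-level network design problem in which demands in a metric space are shipped to one sink. Any point can be made a hub of any level, at a cost that depends on the point and the level. An edge costs its length times a concave function of its load, and this function is determined by the lower of the levels at its two ends.

We give a deterministic polynomial-time constant-factor approximation algorithm, provided that the saving from raising the level of an edge is a nondecreasing function of its load. The constant is independent of the number of levels and of the cost functions. The best earlier guarantee we know is logarithmic. If higher levels are only assumed to be cheaper, our factor is linear in the number of levels. The model contains the metric versions of hub Steiner tree, single-sink buy-at-bulk, buy-at-bulk facility location and vertex-weighted grade-of-service Steiner tree.

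## 1. Introduction

A freight carrier lowers its unit costs in two ways. It consolidates shipments, and it builds hubs between which more efficient vehicles can run. The two decisions are coupled, because a hub pays for itself only when enough volume passes through it.

Fukunaga, Ravi, Rudenko and Tang [1] introduced hub network design with this motivation. Their hub Steiner tree problem has two levels and no volumes: an edge is discounted by a factor $\lambda$ when both of its ends are hubs. They gave a constant-factor approximation for metric edge costs. We consider the problem with volumes, economies of scale and any number of levels.

**Definition 1** *(Hub buy-at-bulk (HBB)).* We are given a finite metric space $(V,d)$, a sink $r$, and terminals $R\subseteq V\setminus\{r\}$ with demands $w_j>0$. For levels $0,\dots,L$ we are given opening costs $0=f_v(0)\le\dots\le f_v(L)$ for each $v\in V$, and *tariffs* $g_0,\dots,g_L$. Here $g_k(0)=0$, and for $x>0$ the value $g_k(x)$ is the minimum of a given list of affine functions with nonnegative coefficients. All data are rational.

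A solution consists of a level $\ell(v)$ for each point and a path from each terminal to $r$ in the complete graph on $V$. The *level* $\ell(e)$ of an edge is the smaller of the levels of its ends. Its *load* $x_e$ is the total demand routed over it. The goal is to minimize
$$\sum_{v} f_v(\ell(v))+\sum_e d(e)\,g_{\ell(e)}(x_e).$$

**Definition 2** *(Monotone savings).* The tariffs are *nested* if $g_0\ge\dots\ge g_L$. They have *monotone savings* if every $g_k-g_{k+1}$ is nondecreasing on $[0,\infty)$, which implies that they are nested.

Monotone savings means that upgrading a busier edge saves at least as much per unit length. It holds in two natural models.

- *Discounts:* $g_k=\lambda_k g$ for any tariff $g$ and $\lambda_0\ge\dots\ge\lambda_L\ge0$. The metric hub Steiner tree problem is the case $L=1$ with $g(x)=1$ for $x>0$.
- *Vehicle types:* type $k$ needs level at least $k$ at both ends and costs $a_k+\delta_kx$ per unit length. Here $\delta_0\ge\dots\ge\delta_L\ge 0$, and the $a_k\ge0$ are arbitrary. For $x>0$ the saving is $(g_k(x)-a_{k+1}-\delta_{k+1}x)^+$, which is nondecreasing.

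Several related problems have been studied. The case $L=0$ is single-sink buy-at-bulk, which has constant-factor approximations [2–4]. So do some layered location problems with linear transport costs [5,6]. The case $L=1$, $g_1=0$ captures buy-at-bulk facility location. For that problem, factors linear in the number of cable types were given in [7,8], and a constant factor for a connected variant in [8]. The first constant factor was obtained only recently, by a randomized algorithm of Zhao and Xiao [9].

For general HBB with nested tariffs, making one copy of each point per level, as in [1], gives a node-weighted nonuniform buy-at-bulk instance. This yields an $O(\log |R|)$-approximation [10–12], and we know of no better bound. Our contributions are as follows.

1. In Section 2 we define a covering problem on a laminar family and solve it exactly by dynamic programming.
2. In Sections 3 and 4 we convert networks into covers, and covers into networks, with a constant loss. The second conversion assumes monotone savings and a sink whose hub is free.
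3. In Section 5 we remove the assumption on the sink. This gives our main result: **HBB with monotone savings has a deterministic polynomial-time $O(1)$-approximation algorithm**, where the constant is absolute.
4. As corollaries, we obtain a factor $O(L+1)$ for all nested tariffs, and a deterministic constant factor for buy-at-bulk facility location with piecewise-linear concave costs. We also obtain a constant factor for vertex-weighted grade-of-service Steiner tree in complete graphs with metric edge costs. The known guarantee for that problem, valid in all graphs, is logarithmic [13].

A constant factor is the best one can expect, since Steiner tree is APX-hard [14]. Without the metric assumption, even two levels give logarithmic hardness [1]. Our constant is large, and we do not improve the known constants for special cases.

The proof borrows several ideas. The clustering is a weighted form of random pivoting [15]. Aggregation that preserves demands in expectation appears in [4,10], and our derandomization follows [16]. Lemma 3.1 is a stopping-time argument in the spirit of Jones [17]. Dynamic programming over distance-monotone paths was used for orienteering [18]. We also use geometric price classes [2,3], nested nets [19] and moat packing [20].

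## 2. Laminar line cover

In this section we construct the covering problem and solve it. We begin with some conventions.

We scale so that the least distance between distinct points is $1$, and write $\mathrm{Ball}(p,s)$ for a closed ball. Tariffs are nondecreasing and concave, so
$$g_k(y)\le\max\{g_k(x),\,y\,g_k(x)/x\}\qquad(x>0,\ y\ge0).\tag{1}$$
They are also subadditive. Hence partial solutions can be superimposed, taking the maximum level at each point, for at most the sum of their costs.

Any solution can be turned into a tree at no extra cost. On each used edge, fix an affine function that attains the tariff at the current load. Then reroute along a shortest-path tree of the used edges, with lengths $d(e)$ times the slopes.

We may assume $g_L(x)>0$ for $x>0$. Otherwise add $\varepsilon x$ to all tariffs, which leaves the savings unchanged. All solution costs are multiples of one rational of polynomial size. So a small enough $\varepsilon$ of polynomial size increases the approximation ratio by at most one.

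**Reduction 1.** The *scales* are the numbers $\rho\in\{1/8,1,8,64,\dots\}$ for which $R_\rho=\{j\in R:d(j,r)>\rho\}$ is nonempty. There are polynomially many.

A *clustering* partitions each $R_\rho$ as follows. Repeatedly choose an unclustered $p\in R_\rho$, called a *pivot*. Its *cluster* consists of all unclustered terminals of $R_\rho$ in $\mathrm{Ball}(p,\rho)$. Let $m_\rho(p)$ be the demand of this cluster, and put $m_\rho(p)=0$ for non-pivots. Pivots of scale $\rho$ are more than $\rho$ apart.

A pivot is *kept* if
$$w(R\cap \mathrm{Ball}(p,\rho/2))\le16\,m_\rho(p),\tag{2}$$
and is *dropped* otherwise. At scale $1/8$, every terminal is a kept pivot.

In increasing order of scale, each kept pivot defines a *cell* $B$. It is the union of $\mathrm{Ball}(p,\rho/8)$ and all cells of smaller scale that meet this ball. We write $p_B,\rho_B,m_B$ for its pivot, scale and cluster demand. Cells of different scales are regarded as distinct. We write $B'\prec B$ if $B'\subseteq B$ and $\rho_{B'}<\rho_B$.

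**Lemma 2.1.** *Every cell satisfies $\mathrm{Ball}(p_B,\rho_B/8)\subseteq B\subseteq \mathrm{Ball}(p_B,\rho_B/4)$. Two distinct cells are either disjoint or comparable under $\prec$.*

**Proof.** We use induction on the scale. Smaller cells have diameter at most $\rho_B/16$, which gives the inclusions. Hence cells of equal scale are disjoint. Suppose a cell $B'$ of smaller scale meets $B$. Then it meets $\mathrm{Ball}(p_B,\rho_B/8)$, or it is comparable with a smaller cell that meets this ball. In both cases $B'\subseteq B$. □

Thus the cells form a forest.

**Lemma 2.2.** *In deterministic polynomial time, one can list a probability distribution on clusterings such that $\mathbb E[m_\rho(p)]=w_p$ for all scales $\rho$ and all $p\in R_\rho$.*

**Proof.** Treat the scales in turn, and choose each pivot with probability proportional to its demand. During the process, let $\mu_\rho(p)$ equal $w_p$ while $p$ is unclustered at scale $\rho$, and $m_\rho(p)$ afterwards.

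Suppose $p$ is unclustered at the current scale. Let $U$ be the total unclustered demand, and let $M$ be the part of it within distance $\rho$ of $p$. The next step changes $\mu_\rho(p)$ to $M$ with probability $w_p/U$, and to $0$ with probability $(M-w_p)/U$. Its expectation therefore remains $w_p$.

Now maintain an explicit distribution on partial runs. After branching on the next pivot, replace the probabilities by a basic nonnegative solution of the equations saying that they sum to one and that $\mathbb E[\mu_\rho(p)]=w_p$ for all $\rho,p$. At most $1+\sum_\rho|R_\rho|$ runs remain, and their probabilities have polynomial size. □

**Definition 3** *(Line).* A *line* is a nonempty set $X\subseteq V$ together with an origin $o\in V$ such that, with $\varphi=d(o,\cdot)$,
$$d(q,q')\le2|\varphi(q)-\varphi(q')|\qquad\text{for all }q,q'\in X.$$
For a cell $B$, let $q\in X$ minimize $|\varphi(q)-\varphi(p_B)|$, with ties broken toward smaller $\varphi$. The line *serves* $B$ if $d(q,p_B)\le5\rho_B$.

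We order a line by $\varphi$. It suffices to check the defining inequality for consecutive points. The path along the line from $q$ to $q'$ has length at most $2d(q,q')$. A nonempty subset of a line is a line with the same origin.

**Lemma 2.3.** *If $d(p_B,X)\le\rho_B$, then the line $X$ serves $B$. If $X$ serves $B'$ and $B'\prec B$, then $X$ serves $B$.*

**Proof.** Let $q'\in X$ satisfy $d(q',p_B)\le\rho_B$, and let $q$ be as in Definition 3. Both $\varphi(q)$ and $\varphi(q')$ are within $\rho_B$ of $\varphi(p_B)$. So $d(q,q')\le4\rho_B$, which proves the first claim. For the second, $d(p_B,X)\le\rho_B/4+5\rho_B/8\le\rho_B$. □

**Definition 4** *(Line cover).* A *line cover* is built as follows. While some cell is unassigned, take a maximal unassigned cell $B$ and call it a *head*. Choose a level $k_B$ and a line $X_B\subseteq B$. Assign to $B$ all cells $B'\preceq B$ that $X_B$ serves. The *value* of the cover is
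$$\sum_{\text{heads }B}\Big(\rho_B\,g_{k_B}(m_B)+\sum_{q\in X_B}f_q(k_B)\Big).$$

By Lemma 2.3, each head is assigned to itself, and the set of assigned cells stays closed upward. If $B'\prec B$ are both heads, then $X_B$ does not serve $B'$, so
$$X_B\cap B'=\emptyset.\tag{3}$$
Hence the lines of a cover are pairwise disjoint. They avoid $r$, which lies in no cell. Every terminal lies on one of them, because its cell of scale $1/8$ is served.

**Theorem 2.4.** *Given a clustering, a line cover of minimum value can be found in polynomial time.*

**Proof.** Let $F(B)$ be the minimum value for the subtree of $B$. Let $\alpha(B)$ be $F(B)$ minus the sum of $F$ over the children of $B$. The cells not served by a line form a downward closed set, so telescoping gives
$$F(B)=\min_{k,\ X\subseteq B}\Big(\rho_Bg_k(m_B)+\sum_{q\in X}f_q(k)+\sum_{B'\prec B\text{ not served by }X}\alpha(B')\Big),$$
where $X$ ranges over lines.

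Enumerate $k$ and the origin. Whether $B'$ is served depends only on the consecutive points $q,q'$ of $X$ with $\varphi(q)\le\varphi(p_{B'})<\varphi(q')$. If there is no such pair, it depends only on the first or the last point. The objective is therefore a sum of terms for the first point, the consecutive pairs and the last point. Minimizing it is a shortest-path problem in an acyclic digraph on $B$. We evaluate the recurrence bottom-up. □

## 3. From hub networks to line covers

In this section we show that a cheap line cover exists. The difficulty is that one part of an optimal network can be relevant at many scales, and we can pay for it only a constant number of times. The next lemma handles this.

**Lemma 3.1.** *Let $h_1,\dots,h_n$ be distinct points with $\sum_a d(h_a,h_{a+1})\le\Lambda$. There is a family of lines $Y\subseteq\{h_1,\dots,h_n\}$, each with a number $\operatorname{reach}(Y)\ge\operatorname{diam}Y$, such that:*

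*(i) the reaches sum to at most $88\Lambda$;*

*(ii) for every $h_a$ and every $0<s\le\Lambda$, some $Y$ satisfies $d(h_a,Y)\le s\le\operatorname{reach}(Y)$.*

**Proof.** An *arc* is a subsequence $I=(h_a,\dots,h_b)$ with $a<b$. Put
$$c(I)=d(h_a,h_b),\qquad \beta(I)=\max_{z\in I}\min\{d(z,h_a),d(z,h_b)\}.$$
Then $\operatorname{diam}I\le c(I)+2\beta(I)$. Starting with the whole sequence, we recursively split each arc into two children.

- If $\beta(I)<c(I)/4$, call $I$ *broken*. Some step between consecutive points has length at least $c(I)/2$. Delete it, and let the two remaining pieces be the children. They may be single points. Here $\operatorname{diam}I\le\frac32c(I)$.
- Otherwise split $I$ at a point attaining $\beta(I)$, which both children share. Each child $J$ has $c(J)\ge\beta(I)\ge\frac16\operatorname{diam}I$.

In both cases each child contains an endpoint of its parent. No step is deleted twice, so the values $c(I)$ of the broken arcs sum to at most $2\Lambda$.

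We next designate some arcs as *tops*, beginning with the whole sequence if $n\ge2$. Let $I$ be a top with first point $o$. For a subarc $J$, let $\Delta(J)$ be the increase of $d(o,\cdot)$ from its first to its last point. Call $J$ *steep* if $\Delta(J)\ge c(J)/2$. The arc $I$ itself is steep.

Starting from $I$, replace an unbroken arc by its children whenever both are steep. This ends with a chain of steep *final* arcs. Their endpoints form a line $Y_I$ with origin $o$, and we give it reach $\operatorname{diam}I$. The children of final arcs become tops, unless they are single points.

Consider an unbroken final arc $J$ with children $J',J''$, where $J'$ is not steep. Since $c(J'')\le\operatorname{diam}J\le6c(J')$,
$$\Delta(J)\le\tfrac12c(J')+c(J'')\le\tfrac{13}{14}\big(c(J')+c(J'')\big).$$
Let $S$ be the sum of $c(I)$ over all tops. For each top, $c(I)$ is the sum of $\Delta(J)$ over its final arcs. Hence $S\le2\Lambda+\frac{13}{14}S$, that is, $S\le28\Lambda$.

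The diameter of a top is at most the sum of the diameters of its final arcs. An unbroken final arc has diameter at most $3(c(J')+c(J''))$. So the reaches sum to at most $3\Lambda+3S\le87\Lambda$. We add the line $\{h_1\}$ with reach $\Lambda$, and (i) follows.

For (ii), use this last line if the whole sequence has diameter at most $s$. Otherwise descend through pieces containing $h_a$ to an arc $J$ of diameter greater than $s$ that has a child containing $h_a$ of diameter at most $s$. Then an endpoint of $J$ is within $s$ of $h_a$. The arc $J$ is replaced or final in the process of some top $I$. Thus its endpoints lie in $Y_I$, and $\operatorname{reach}(Y_I)\ge\operatorname{diam}J>s$. □

**Theorem 3.2.** *Suppose an HBB solution has opening cost $F^*$ and edge cost $C^*$. Then some clustering listed in Lemma 2.2 has a line cover of value at most $F^*+O(C^*)$.*

**Proof.** We may assume that the solution has levels $\ell^*$ and that its used edges form a tree $T$, with $r$ at the top. View $T$ as a continuous tree with distance $d_T$. Each edge is a segment that contains its lower end but not its upper end.

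For a point $y$ on an edge $e$, put $x(y)=x_e$. Let the *price* $u(y)$ be $g_{\ell^*(e)}(x_e)/x_e$, rounded up to a power of two. Then
$$\int_Tu(y)x(y)\,dy\le2C^*.\tag{4}$$

*Choosing an edge for each cell.* Fix a scale $\rho$ and a terminal $p\in R_\rho$, and put $s=\rho/64$. Let $v$ be the point at tree distance $s$ above $p$. Let $Z$ be the set of points at or below $v$ within tree distance $2s$ of $v$. Choose $z\in Z$ of least price and, subject to this, farthest from $v$. Let $e$ be its edge, and put $u_\rho(p)=u(z)$. These choices do not depend on the clustering.

Some end of $e$ lies in $Z$: the lower end if $v\in e$, and the upper end otherwise. This end is within distance $3s$ of $p$.

The points above $p$ at tree distance in $(s/8,s]$ have price at least $u_\rho(p)$. These segments are disjoint for different scales. So $\sum_\rho\rho\,u_\rho(p)$ is at most a constant times the integral of $u$ along the path from $p$ to $r$. Write $u_B=u_{\rho_B}(p_B)$. By Lemma 2.2 and (4), some listed clustering satisfies
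$$\sum_{\text{cells }B}\rho_Bu_Bm_B=O(C^*).\tag{5}$$

Fix this clustering. We offer each cell $B$ a line $Y_B$ and a level $k_B$ such that $d(p_B,Y_B)\le\rho_B/16$ and $\ell^*\ge k_B$ on $Y_B$. Let $s,v,z,e$ be the objects chosen for $(\rho_B,p_B)$. Call $B$ *short* if $d_T(z,v)\le s$, and *long* otherwise.

*Short cells.* By the choice of $z$, every point strictly below $z$ within tree distance $s$ has price greater than $u_B$. In particular, $z$ is the lower end of $e$. Offer $Y_B=\{z\}$ and $k_B=\ell^*(e)$. Then $d(p_B,z)\le2s$, and (1) gives $g_{k_B}(m_B)\le u_B(x_e+m_B)$.

Let $A_B$ be the set of points below $z$ at tree distance in $(s/2,s]$. The terminals within tree distance $s$ of $z$ have total demand at most $16m_B$, by (2). Every other terminal using $e$ travels a length $s/2$ inside $A_B$. Hence
$$s\,x_e\le16\,s\,m_B+2\int_{A_B}x(y)\,dy.$$

Fix $y$, and consider the short cells with $y\in A_B$. Two of them with the same $z$ have the same scale and pivots within $4s$ of each other, so they coincide. If they have different points $z$, then both points are above $y$, and the lower one has strictly greater price. So the numbers $u_B$ of these cells are distinct powers of two below $u(y)$, and they sum to at most $u(y)$. With (4) and (5), this gives
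$$\sum_{B\text{ short}}\rho_Bg_{k_B}(m_B)\le17\sum_B\rho_Bu_Bm_B+128\int_Tux=O(C^*).\tag{6}$$

*Long cells.* The *type* of an edge is the pair $(u,x)$ consisting of its price and its load rounded down to a power of two. Let $T(u,x)$ be the forest of edges with price at least $u$ and load at least $x$. Summing two geometric series on each edge gives
$$\sum_{(u,x)}ux\cdot\operatorname{length}(T(u,x))\le8C^*.\tag{7}$$

Consider a component $D$ of $T(u,x)$ that contains edges of type exactly $(u,x)$. Let $H_D$ be the set of ends of these edges, and let $k_D$ be the least level of these edges. Then $\ell^*\ge k_D$ on $H_D$. By (1), $g_{k_D}(m)\le u(2x+m)$ for all $m$. Order $H_D$ along an Euler tour of the doubled tree $D$, and apply Lemma 3.1 with $\Lambda=2\operatorname{length}(D)$. Lines from different types or components are regarded as distinct.

Let $B$ be long, and let $(u,x)$ be the type of its edge $e$. The path from $z$ to $v$ lies in $T(u,x)$, so the component $D$ containing $e$ has length greater than $s$. An end of $e$ is within $3s$ of $p_B$. So one of the lines of $D$ satisfies
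$$d(p_B,Y)\le4s=\rho_B/16,\qquad \operatorname{reach}(Y)\ge\rho_B/64.$$
Offer this line and the level $k_D$.

*The cover.* Build the cover in which each head $B$ takes the level $k_B$ and the line $X_B=Y_B\cap B$, which is nonempty. These lines are disjoint, so their opening cost is at most $F^*$. The short heads are accounted for by (6).

Consider the long heads that were offered the same line $Y$. By (3) they are pairwise incomparable, and hence disjoint. For each of them, choose $q_B\in Y$ within $\rho_B/16$ of $p_B$. Every other chosen point lies outside $B$, so it is more than $\rho_B/16$ from $q_B$.

Order the chosen points along $Y$. Charge each head except the last to the distance from its point to the next one. The scales of these heads then sum to at most
$$32\operatorname{diam}Y+64\operatorname{reach}(Y)\le96\operatorname{reach}(Y).$$
By Lemma 3.1(i), (5) and (7),
$$\sum_{\text{long heads}}\rho_Bg_{k_B}(m_B)\le\sum_B\rho_Bu_Bm_B+O(1)\sum_{(u,x)}ux\cdot\operatorname{length}(T(u,x))=O(C^*).\qquad\square$$

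## 4. Hub buy-at-bulk with a free sink

In this section we convert a line cover into a network. We say that the sink is *free* if $f_r(L)=0$.

**Theorem 4.1.** *Suppose the sink is free and the tariffs have monotone savings. From a line cover of value $P$, one can compute in polynomial time an HBB solution of cost $O(P)$.*

Give the points of each line $X_B$ the level $k_B$. Give the sink the level $L$, and all other points the level $0$. The opening cost is at most $P$. It remains to route the demands at cost $O(P)$, which we do through four lemmas.

Put $\Theta=4096$. In this section, the *price* $t_B$ of a head, of its line and of the points on that line is $g_{k_B}(m_B)/m_B$, rounded up to a power of $\Theta$. Sums over $t$ range over all integer powers of $\Theta$. Let $Z_t$ consist of $r$ and all points of price less than $t$.

**Lemma 4.2.** $\sum_{j\in R}\sum_tw_j\,t\,d(j,Z_t)=O(P)$.

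**Proof.** Let $\pi_j(s)$ be the least price of a line within distance $s$ of $j$, or $0$ if $d(j,r)\le s$. This function is nonincreasing, and is constant on $[0,1)$. If $s<d(j,Z_t)$, then $t\le\pi_j(s)$. Therefore
$$\sum_tt\,d(j,Z_t)\le2\int_0^\infty\pi_j(s)\,ds\le96\sum_\rho\rho\,\pi_j(6\rho).$$
Put $\Phi_\rho=\sum_jw_j\pi_j(6\rho)$. We must show that $\sum_\rho\rho\,\Phi_\rho=O(P)$.

Terminals outside $R_\rho$ contribute nothing to $\Phi_\rho$. Suppose a cell $B'$ of scale $\rho$ is assigned to $B$. Its cluster is within $6\rho$ of $X_B$, and so contributes at most $m_{B'}t_B$.

Now let $p$ be a dropped pivot, so that $\rho>1/8$. For every $j$ in its cluster and every terminal $j'\in\mathrm{Ball}(p,\rho/2)$, we have $\pi_j(6\rho)\le\pi_{j'}(6\rho/8)$. This ball holds more than $16$ times the demand of the cluster, and the balls of different pivots are disjoint. So the dropped clusters together contribute at most $\Phi_{\rho/8}/16$.

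Multiplying by $\rho$, summing and rearranging gives
$$\sum_\rho\rho\,\Phi_\rho\le2\sum_{\text{heads }B}t_B\sum_{B'\preceq B}\rho_{B'}m_{B'}.$$
The clusters of cells $B'\prec B$ lie in $\mathrm{Ball}(p_B,\rho_B/2)$. By (2), at each scale their demands sum to at most $16m_B$. The inner sum is thus at most $4\rho_Bm_B$. Finally, $t_Bm_B\le\Theta g_{k_B}(m_B)$. □

*Links.* Let $W=w(R)$, and define
$$\sigma_k(t)=\sup_{0<x\le W}\big(g_k(x)-tx\big)=g_k(0+)+\int_0^W(g_k'(x)-t)^+dx.\tag{8}$$
A *link* is a pair of points labelled with a level $k$ and a price $t$. Its *fixed charge* is $\sigma_k(t)$ times its length. Each unit of demand that crosses it pays a *usage charge* of $t$ times its length. The link is *valid* if both ends have level at least $k$.

Suppose each terminal has a walk to $r$ along valid links. After removing cycles, we obtain a solution whose edge cost is at most the sum of the fixed and usage charges. This follows from subadditivity and from $g_k(x)\le\sigma_k(t)+tx$.

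For a head $B$, write $\sigma_B=\sigma_{k_B}(t_B)$. By (1),
$$\sigma_B\le g_{k_B}(m_B)\le t_Bm_B.\tag{9}$$

*The skeleton.* For each price, scan its heads by nondecreasing scale. Call $B$ *primary* if $\mathrm{Ball}(p_B,\rho_B)$ is disjoint from the corresponding balls of all earlier primary heads of that price. Otherwise call it *secondary*.

Rank the heads by increasing price, with primary below secondary at equal price. There are thus two ranks per price. Points of $X_B$ inherit the rank of $B$, and $r$ has a rank below all others. For a line point $q$, let $D(q)$ be its distance to the nearest point of strictly lower rank.

Scan each line by nondecreasing $D$. Make $q$ an *exit* unless an earlier exit of that line is within $D(q)$ of it. Then every $q$ has an exit $q'$ on its line with
$$d(q,q')\le D(q),\qquad D(q')\le D(q).\tag{10}$$

The *skeleton* has a link between each pair of consecutive points of $X_B$. It also has a link, called a *jump*, from each exit of $X_B$ to a nearest point of lower rank. All these links have label $(k_B,t_B)$.

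**Lemma 4.3.** *The total fixed charge of the skeleton is $O(P)$.*

**Proof.** The path along $X_B$ has length at most $\rho_B$. Put $D_B=\max_{q\in X_B}D(q)$. Two exits $q,q'$ of $X_B$ are more than $\max\{D(q),D(q')\}$ apart. Ordering the exits along the line shows that their jumps have total length at most $\rho_B+D_B$. Since $\sum_B\sigma_B\rho_B\le P$, it remains to bound $\sum_B\sigma_BD_B$.

If $B$ is secondary, its ball meets that of a primary head of the same price and no larger scale. So $D_B\le3\rho_B$.

If $B$ is primary with price $t$, then $D_B\le2\rho_B+d(j,Z_t)$ for every $j$ in its cluster. By (9),
$$\sigma_BD_B\le2\sigma_B\rho_B+\sum_{j\text{ in the cluster of }B}w_j\,t\,d(j,Z_t).$$
Primary heads of one price have disjoint clusters, so Lemma 4.2 completes the proof. □

*Ladders.* Links along lines are valid. A jump may be invalid, since it may land on a point of lower level. We replace the jumps by shared paths that descend through the levels.

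Let $N_{-2}$ consist of $r$ and all line points. For $i\ge-1$, obtain $N_i$ by scanning $N_{i-1}$ by nondecreasing rank, and retaining each point that is more than $2^i$ from all points already retained. Every point of $N_{-2}$ is then within $2^{i+1}$ of a point of $N_i$ of no greater rank.

For $y\in N_i$, let $\eta_i(y)$ be a point of highest level in $\mathrm{Ball}(y,3\cdot2^i)$. Note that $\eta_{-2}(y)=y$. For $i\ge-1$, the *rung* $(y,i)$ joins $\eta_i(y)$ to $\eta_{i-1}(y)$. The rungs $(y,i),\dots,(y,-1)$ have total length at most $9\cdot2^i$.

For an exit $q$, define $i=i(q)$ by $2^{i-1}<D(q)\le2^i$. Choose a *target* $y\in N_i$ of lower rank than $q$ with $d(q,y)\le3\cdot2^i$. Replace the jump of $q$ by a link from $q$ to $\eta_i(y)$, followed by the rungs $(y,i),\dots,(y,-1)$.

The first link keeps the label of the jump. It is valid by the choice of $\eta_i(y)$, and has length at most $12D(q)$. The whole replacement has length at most $30D(q)$.

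We build only the rungs that some exit uses. The rung $(y,i)$ is labelled with the level of $\eta_{i-1}(y)$ and the least price of an exit using it. It is valid, because the level of $\eta_i(y)$ is nondecreasing in $i$.

Each terminal starts on its own line and repeats the following *move* until it reaches $r$. From its position $q$, it goes along the line to an exit satisfying (10), and then to the target of that exit. Each move strictly lowers the rank.

**Lemma 4.4.** *The total usage charge of these walks is $O(P)$.*

**Proof.** Fix a terminal $j$. A move from a point $q$ of price $t$ has length at most $32D(q)$, and uses links of price at most $t$. If $j$ has travelled a distance $\tau$ so far, then $D(q)\le d(q,Z_t)\le\tau+d(j,Z_t)$. The move therefore multiplies $\tau+d(j,Z_t)$ by at most $33$. At most two moves start at price $t$.

Let $\tau_t$ be the total length of the moves that start at price at least $t$. Then
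$$\tau_t\le33^2\big(\tau_{\Theta t}+d(j,Z_t)\big).$$
The usage charge per unit of demand is at most $\sum_tt\,\tau_t$, which is finite. Since $33^2<\Theta/2$, this sum is at most $2\cdot33^2\sum_tt\,d(j,Z_t)$. Now apply Lemma 4.2. □

The next lemma is the only step that needs more than nested tariffs.

**Lemma 4.5.** *Under monotone savings, the fixed charge of the rungs is at most $90$ times that of the skeleton.*

**Proof.** Put $b_k(t)=\sigma_k(t)-\sigma_{k+1}(t)$, with $\sigma_{L+1}=0$. Monotone savings gives $g_k(0+)\ge g_{k+1}(0+)$, and $g_k'\ge g_{k+1}'$ almost everywhere. By (8), each $b_k$ is nonnegative and nonincreasing in $t$.

Fix a level $k$ and a number $\theta>0$. Call a link with label $(k',t)$ *active* if $k'\le k$ and $b_k(t)>\theta$. The fixed charge of a set of links is its active length, summed over $k$ and integrated over $\theta$. Let $A$ be the active length of the skeleton, with its original jumps. It suffices to show that the active rungs have length at most $90A$.

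For each $y$ with an active rung, let $i_y$ be the largest index of such a rung. The active rungs of $y$ have length at most $9\cdot2^{i_y}$. Let $q$ be an exit that uses $(y,i_y)$ and determines its price. Then $i(q)\ge i_y$. We distinguish two cases.

(I) *The level of $q$ is at most $k$.* Then the jump of $q$ is active and longer than $2^{i_y-1}$. Each exit has only one target. So the numbers $2^{i_y}$ in this case sum to at most $2A$.

(II) *The level of $q$ exceeds $k$.* Let $H$ be the set of points of level greater than $k$. It contains $r$. We claim that
$$3\cdot2^{i_y-1}<d(y,H)\le3\cdot2^{i_y}.\tag{11}$$
The first inequality holds because $(y,i_y)$ is active. If $i(q)=i_y$, the second holds because $q\in H$. If $i(q)>i_y$, then $q$ also uses $(y,i_y+1)$. That rung has price at most the price of $q$, yet it is inactive. So $\eta_{i_y}(y)\in H$, which proves (11).

Take distinct $y,y'$ in this case, with $i_y\ge i_{y'}$. Then $d(y,y')>2^{i_y-1}$. Indeed, if $i_{y'}\ge i_y-1$, both points lie in $N_{i_y-1}$. Otherwise the bound follows from (11) and the triangle inequality. The balls $\mathrm{Ball}(y,2^{i_y-2})$ are therefore pairwise disjoint. By (11), they also avoid $H$.

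Follow the skeleton from $y$ to $r$, alternately moving along a line to an exit and jumping. All links on this path have price at most that of $q$. The level of each link equals that of the point at which the path enters it. So all links are active, up to and including the first one that leaves the ball of $y$.

Put $\psi_y(v)=(2^{i_y-2}-d(y,v))^+$. We have shown that
$$\sum_{\text{active skeleton links }vv'}|\psi_y(v)-\psi_y(v')|\ge2^{i_y-2}.$$
A link contributes for at most two points $y$, and contributes at most its length each time. So the numbers $2^{i_y}$ in this case sum to at most $8A$.

Together, the two cases give active rung length at most $9(2A+8A)=90A$. □

**Proof of Theorem 4.1.** The walks use only valid links. Their usage charge is $O(P)$ by Lemma 4.4. The line links and the first links of the replacements have fixed charge at most $12$ times that of the skeleton. The rungs have at most $90$ times that charge. Lemma 4.3 now gives total cost $O(P)$. All constructions take polynomial time. □

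We apply Theorem 2.4 to each clustering listed in Lemma 2.2, and convert the best cover found. Theorems 3.2 and 4.1 give the following.

**Corollary 4.6.** *HBB with monotone savings and a free sink has a deterministic polynomial-time $O(1)$-approximation algorithm.*

## 5. Hub buy-at-bulk with an arbitrary sink

In this section we reduce the general case to the case of a free sink. We gather the terminals at each distance scale from $r$ separately, and bring them to $r$ along one common path.

**Reduction 2.** For $i\ge0$, let $Q_i=\{j\in R:2^i\le d(j,r)<2^{i+1}\}$. Let $I$ be the largest index with $Q_I\ne\emptyset$. For $-1\le i\le I$, let $W_i$ be the total demand at distance at least $2^i$ from $r$.

A *trunk* is a sequence of point–level pairs $(v_i,k_i)$, for $-1\le i\le I$, with $d(v_i,r)\le2^i$. In particular, $v_{-1}=r$. Its value is $\sum_i2^ig_{k_i}(W_i)$, plus $f_{v_i}(k_i)$ for $i=-1$ and for each $i$ whose pair differs from the preceding pair. Find a trunk of minimum value by a shortest-path computation.

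For each nonempty $Q_i$, try every point $v$ with $d(v,r)\le2^{i+2}$ and every level $k$. Apply Corollary 4.6 with terminals $Q_i\setminus\{v\}$, levels $0,\dots,k$ and free sink $v$. The *score* of $(v,k)$ is the resulting cost plus $f_v(k)+2^ig_k(w(Q_i))$. Keep a pair of least score.

Superimpose these solutions, and open the hubs of the chosen pairs and of the trunk. Send the demand of each $Q_i$ from its point $v$ along $v_i,v_{i-1},\dots,v_{-1}$.

**Theorem 5.1.** *HBB with monotone savings has a deterministic polynomial-time approximation algorithm whose ratio is an absolute constant.*

**Proof.** The step from $v$ to $v_i$ costs at most $5\cdot2^i\big(g_k(w(Q_i))+g_{k_i}(W_i)\big)$. The step from $v_i$ to $v_{i-1}$ costs at most $2^{i+1}\big(g_{k_i}(W_i)+g_{k_{i-1}}(W_{i-1})\big)$. So the output costs at most a constant times the sum of the trunk value and the least scores.

We compare these with an optimal tree solution that has levels $\ell^*$, opening cost $F^*$ and edge cost $C^*$. Write $\gamma_e=g_{\ell^*(e)}(x_e)$ for each of its edges.

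*The trunk.* Let $v_i$ be a point of highest level in $\mathrm{Ball}(r,2^i)$, changing the choice only when this level increases. Put $k_i=\ell^*(v_i)$. The opening terms sum to at most $F^*$.

For $s\in[2^{i-1},2^i)$, the edges with exactly one end in $\mathrm{Ball}(r,s)$ have level at most $k_i$ and total load at least $W_i$. By subadditivity, their values $\gamma_e$ sum to at least $g_{k_i}(W_i)$. Integrating over $s$ gives $\sum_i2^{i-1}g_{k_i}(W_i)\le C^*$. So the minimum trunk value is at most $F^*+2C^*$.

*The scores.* Fix $i$ with $Q_i\neq\emptyset$. Let $V_i$ be the set of points whose distance from $r$ lies in $[2^{i-1},2^{i+2}]$. Let $v\in V_i$ have the highest level, and put $k=\ell^*(v)$. Choose $s$ uniformly in $[2^{i-1},2^i]$, and let $S=\{q:s\le d(q,r)\le4s\}$. Then $Q_i\subseteq S\subseteq V_i$ and $r\notin S$.

Let $\Gamma_i$ be the sum of $\gamma_e$ over the edges with exactly one end in $S$. These edges have level at most $k$ and carry all demand of $Q_i$. Hence $g_k(w(Q_i))\le\Gamma_i$.

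Keep the levels $\ell^*$ on $V_i$, and use level $0$ elsewhere. Let each terminal of $Q_i$ follow its optimal path until it is about to leave $S$ along an edge $e$, and send it directly to $v$ instead. The edge replacing $e$ has length at most $2^{i+3}$ and level at least $\ell^*(e)$. It receives load at most $x_e$. By Corollary 4.6, the score of $(v,k)$ is therefore $O(O_i+2^i\Gamma_i)$, where $O_i$ is the cost of the optimal hubs and edges inside $V_i$.

Each point lies in at most four sets $V_i$, so $\sum_iO_i\le4(F^*+C^*)$. For an edge $e$, take the interval between the distances of its two ends from $r$. Let $\delta_i(e)$ be the length of its intersection with $[2^{i-1},2^{i+2}]$. The edge contributes to $\Gamma_i$ only if this interval contains $s$ or $4s$, which has probability at most $\delta_i(e)/2^{i-1}$. Since $\sum_i\delta_i(e)\le3d(e)$, we get $\sum_i2^i\,\mathbb E[\Gamma_i]\le6C^*$. Thus the least scores sum to $O(F^*+C^*)$. □

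**Corollary 5.2.** *HBB with arbitrary nested tariffs has a deterministic polynomial-time $O(L+1)$-approximation algorithm.*

**Proof.** The tariffs $\hat g_k=g_k+\dots+g_L$ have monotone savings, and $g_k\le\hat g_k\le(L+1)g_k$. □

In *buy-at-bulk facility location*, we open facilities and route each demand to an open one. We pay the opening costs plus $\sum_ed(e)g(x_e)$.

In *vertex-weighted grade-of-service Steiner tree* [13], each terminal has a required level, which it must receive. We choose levels and a tree spanning the terminals. Every point on the path between two terminals must have at least the smaller of their required levels. We pay the opening costs plus the length of the tree.

**Corollary 5.3.** *There are deterministic polynomial-time $O(1)$-approximation algorithms for:*

*(i) metric buy-at-bulk facility location, with a tariff $g$ as in Definition 1;*

*(ii) vertex-weighted grade-of-service Steiner tree in a complete graph with metric edge costs, for any number of levels.*

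**Proof.** For (i), take $g_0=g$ and $g_1=0$, with prohibitive opening costs at points that are not facility sites. Try each facility as a free sink, and add its opening cost. Edges between open facilities are free, so reaching the sink costs the same as reaching some open facility.

For (ii), let the sink be a terminal of highest requirement. Give each other terminal of requirement $k$ the demand $M^{2k}$, and put $g_k(x)=1+x/M^{2k+1}$ for $x>0$. These tariffs have monotone savings.

For $M\ge|V|$, the HBB cost of a feasible tree is at most twice its original cost. On the other hand, routing a terminal over an edge whose level is below its requirement costs at least $M$. So for a sufficiently large $M$ of polynomial size, the solution of Theorem 5.1, converted to a tree, never does this. Raising the sink to its required level then gives a feasible tree, at an extra cost of at most the optimum. □

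## 6. Conclusion

We showed that, in a metric with one sink and under monotone savings, hub locations, hub levels and consolidated routes can be chosen together within a constant factor of the optimum. The algorithm solves a laminar covering problem exactly, so no loss accumulates over distance scales or levels.

We do not know whether the factor $O(L+1)$ for arbitrary nested tariffs can be replaced by a constant. Only Lemma 4.5 would need a substitute. Obtaining a small explicit ratio, and handling hard capacities at the hubs, also remain open.
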